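# Extended soft modes in a random matrix model of jammed spheres, with applied stress and at the isostatic point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the random block matrix model of Parisi and Pernici for the Hessian of soft spheres. The contact graph is $Z$-regular, the dimension $d\ge2$ is fixed, and the number of spheres tends to infinity. For every $Z\ge3$ and every nonzero ratio $s<1$ of stress to stiffness, we prove that the modes closest to zero frequency are extended: the spectrum is purely absolutely continuous there.

Under stretching ($s>0$) this holds on the explicit range $\lambda<2s(Z-2)^2/Z$. Under any compression ($s<0$), zero lies inside a band of extended modes. Under weak compression with $Z\ge\min(2d,15)$, all unstable modes are extended. For $Z\ge2d$ a band of extended soft modes survives at zero stress, in particular at the isostatic point.

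*Physical systems:* amorphous materials, random graphs. *Techniques:* random matrix theory, spectral theory.

## 1 Introduction

Packings of soft spheres near the isostatic point $Z=2d$ have many low frequency modes [1]. The forces carried by the contacts shift these modes: stretching stabilizes a floppy network, while compression can destabilize a rigid one [2].

In [3] the Hessian is modeled by a Laplacian block matrix on a random regular graph, with independent contact directions. It is argued there that the soft modes are extended but close to localization at $Z=2d$, and localized at the lower band edge otherwise. The numerical study [4] finds extended modes at the isostatic point, and also reports localized modes near the lower edge.

In [5] applied stress is added to this model. For $d\to\infty$ the spectral density is a shifted Marchenko–Pastur law. Stretching lifts the floppy modes to a peak of weight $1-Z/2d$. Under compression, simulations in low dimension show a few negative eigenvalues even where the $d=\infty$ system is stable. The density of states does not tell whether these instabilities are local or collective, nor whether the modes in the peak are extended.

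For Schrödinger operators on trees, extended states at weak disorder are established in [6], and in [7] for matrix potentials; [8] gives a recent short proof. Aizenman and Warzel [9] discovered that resonances delocalize a state when the Green function fails an $\ell^1$ condition. In [10] their mechanism is extended to matrix potentials such as the GOE. These results need weak disorder or a regular random potential. The present model has neither: its only randomness is in the contact directions, on which the matrix does not depend monotonically.

Here we prove that the softest modes are extended for every nonzero stress, in the hypostatic, isostatic and hyperstatic cases alike. At zero stress we prove the same for $Z\ge2d$. The guiding idea, that localization requires $\ell^1$ decay, is that of [9]. We derive a version of it for this model by mass transport, and then show that force balance is incompatible with such decay.

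Section 2 presents the model and the results. Section 3 gives the delocalization criterion. Section 4 applies it to stretched and compressed networks, and Section 5 to the isostatic point.

## 2 The random block matrix model in finite dimension

Assign independent uniform unit vectors $n_{ij}\in\mathbb R^d$ to the edges of a $Z$-regular graph. The Hessian of [5] is

$$(L\psi)_i=\sum_{j\sim i}X_{ij}(\psi_i-\psi_j),\qquad X_{ij}=sI+(1-s)\,n_{ij}n_{ij}^T ,$$

where $s=c/d$ in the notation of that paper. Compression corresponds to $s<0$, and stretching (negative applied stress) to $s>0$. We always take $s<1$.

As $N\to\infty$, the random regular graph on $N$ vertices converges locally to the $Z$-regular tree. Unless stated otherwise, $L$ acts on that tree. Put

$$K=Z-1,\qquad E_\pm=Z\pm2\sqrt K,\qquad E_*=\frac{2(Z-2)^2}{Z}.$$

The graph Laplacian $\Delta$ has purely absolutely continuous spectrum $[E_-,E_+]$, with density symmetric about $Z$ [11]. We call an interval *extended* if almost surely $L$ has no point or singular continuous spectrum in it.

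**Theorem.** *Let $d\ge2$ and $Z\ge3$.*

*(a) If $0<s<1$, then $(-\infty,sE_*)$ is extended. The spectrum starts at $sE_-$ and contains $[sE_-,sE_+]$.*

*(b) If $s<0$, there is $\epsilon(d,Z,s)>0$ such that $[-\epsilon,\epsilon]$ lies in the spectrum and is extended. Moreover, for each $E\in(0,E_*)$, the interval $[sE,0]$ is extended for all $s<0$ close enough to zero.*

*(c) If $Z\ge2d$, there are $\epsilon,s_0>0$, depending only on $d$ and $Z$, such that $(-\infty,\epsilon)$ is extended for all $|s|<s_0$. At $s=0$ the spectrum contains $[0,4]$.*

One has $E_*>2E_-$ for all $Z\ge3$, and $E_*>E_+$ for $Z\ge15$. Since $L\ge s\Delta$, parts (b) and (c) show that under weak compression the whole negative spectrum is extended if $Z\ge\min(2d,15)$.

On a finite graph, $L-s\Delta$ has rank at most $NZ/2$. Hence for $s>0$ the limiting fraction of modes below $sE_+$ is at least $1-Z/2d$. For $15\le Z<2d$, part (a) thus covers the full weight of the peak found in [5].

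**Corollary.** *Let $I$ be a compact extended interval, and let $\psi^\alpha$ be orthonormal eigenvectors on the random regular graph with $N$ vertices. Then the mean inverse participation ratio vanishes:*

$$\frac1N\,\mathbb E\sum_{\lambda_\alpha\in I}\sum_i|\psi_i^\alpha|^4\longrightarrow0 .$$

*Proof.* Let $\mu_i=\sum_\alpha|\psi_i^\alpha|^2\delta_{\lambda_\alpha}$. The contribution of site $i$ is at most $(\mu_i\otimes\mu_i)\{(x,x):x\in I\}$. This is a bounded upper semicontinuous function of $\mu_i$. The measure $\mu_i$ converges in law to its analogue on the tree, which has no atoms in $I$. ∎

### 2.1 Location of the spectrum

Almost surely every finite pattern of directions occurs with arbitrary accuracy. By Weyl's criterion, the spectrum therefore contains that of every deterministic configuration.

Parallel directions give a copy of $s\Delta$. Together with $L\ge s\Delta$, this proves the second assertion of (a). For $s=0$, put the direction $e_1$ on a bi-infinite path and $e_2$ elsewhere. This gives a copy of the Laplacian of $\mathbb Z$, with spectrum $[0,4]$.

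Let $s<0$. Color the edges properly with $Z$ colors. Give color $k$ the direction at angle $\tau k\pi/Z$ in a fixed plane, where $0\le\tau\le1$. On displacements in this plane the operator is

$$L_\tau=\tfrac{1+s}2\Delta+\tfrac{1-s}2W_\tau ,$$

where $W_\tau$ is the block Laplacian built from the reflections $2nn^T-I$. At $\tau=1$ these reflections sum to zero at each vertex. So $W_1$ is equivalent, by orthogonal maps at the sites, to two copies of the adjacency operator. This settles $s=-1$.

For spectral projections $P$ of these operators, $\operatorname{tr}P(i,i)$ is a von Neumann dimension. It obeys the min-max principle and is constant along norm-continuous paths. For small $|\lambda|$, the dimension above $\lambda$ is $1$ for $L_0=\Delta\oplus s\Delta$. Since $\Delta\ge E_->0$, for $L_1$ it exceeds $1$ if $s>-1$ and is less than $1$ if $s<-1$. Hence $\lambda$ lies in the spectrum of some $L_\tau$.

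## 3 Resonances and extended modes

In this section we assume that $s\ne0$ or $Z\ge2d$. We use two standard facts. Herglotz functions have finite boundary values almost everywhere. The singular part of a measure is carried by the points where the imaginary part of its Stieltjes transform tends to infinity.

Fix an edge $\{o,o'\}$ with block $X$, and orient the other edges away from it. Let $\mathbb T_x$ be the subtree rooted at $x$, and $L_x$ the operator built from its edges. Let $n_x,X_x$ belong to the edge leading to $x$, with $X_o=X_{o'}=X$. Write $S_m$ for the $m$-th generation of $\mathbb T_o$. The index $k$ runs over the children of the vertex under consideration.

For $z=\lambda+i\eta$ with $\eta>0$, set

$$H_x=\big[(L_x-z)^{-1}(x,x)\big]^{-1},\qquad Y_x=-\operatorname{Im}H_x,\qquad T_x=(H_x+X_x)^{-1}X_x .$$

Let $\Psi_xv$ be the $\ell^2$ function on $\mathbb T_x$ that equals $v$ at $x$ and solves $L\psi=z\psi$ at the other vertices of $\mathbb T_x$. We extend it by zero. Its value at $y$ is $T_{yx}v$, where $T_{yx}$ is the product of the $T$'s along the path $(x,y]$. We have

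$$H_kT_k=X_k(I-T_k),\qquad H_x=\sum_kH_kT_k-z,\tag{1}$$

$$v^*Y_xv=\eta\|\Psi_xv\|^2,\qquad Y_x\ge\sum_kT_k^*Y_kT_k .\tag{2}$$

Call $\lambda$ *regular* if, almost surely, $H_x(\lambda+i0)$ is finite and both $H_x$ and $H_x+X_x$ are invertible there. Almost every $\lambda$ is regular, because $-H_x$, $H_x^{-1}$ and $(H_x+X_x)^{-1}$ are Herglotz.

Let $O=e^{\theta J}$ be a rotation in a coordinate plane. Define $L^\theta$ by replacing the energy of the edge $\{o,o'\}$ with $(\psi_o-O\psi_{o'})^TX(\psi_o-O\psi_{o'})$. Conjugating by $O$ on $\mathbb T_{o'}$ turns $L^\theta$ into an operator with the same law as $L$. The block of $(L^\theta-z)^{-1}$ on $\{o,o'\}$ is $A_\theta(z)^{-1}$, where

$$A_\theta=\begin{pmatrix}H_o+X&-XO\\-O^TX&H_{o'}+O^TXO\end{pmatrix}.$$

A regular $\lambda$ is *resonant* if, with positive probability, $A_\theta(\lambda+i0)$ is singular for some $\theta$. By isotropy this does not depend on the plane.

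### 3.1 Absence of resonances excludes singular spectrum

The next proof adapts spectral averaging [12, 13] and the cyclic subspace method of [14] to rotations.

**Proposition 1.** *Let $I$ be an open interval in which almost no $\lambda$ is resonant. If $s\ne0$, then $I$ is extended. If $s=0$ and $I\subset(-1,1)$, the singular subspace over $I$ is almost surely contained in $\ker L$.*

*Proof.* **Step 1: singular modes exert no torque.** Let $\mu_\theta$ be the matrix spectral measure of $L^\theta$ on $\{o,o'\}$. By Fubini, almost surely there is a Lebesgue null set $D$, the same for all $\theta$, that carries the singular part of $\mu_\theta$ in $I$.

The matrix $A'_\theta=\partial_\theta A_\theta$ does not depend on $z$. The real signed measure $\int_\alpha^\beta\operatorname{tr}(A_\theta'\mu_\theta)\,d\theta$ has Stieltjes transform $\operatorname{tr}\log A_\beta-\operatorname{tr}\log A_\alpha$. The imaginary part of this function is bounded, since $\operatorname{Im}A_\theta<0$. So the measure is absolutely continuous, and it vanishes on all subsets of $D$.

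As $\alpha,\beta$ are arbitrary, $\operatorname{tr}(A'_\theta\mu_\theta^{\rm sing})=0$ on $I$ for almost every $\theta$. After conjugation by $O$, the probability of this event is seen not to depend on $\theta$. Hence it holds almost surely at $\theta=0$, for all edges and coordinate planes.

Choose a measure $\mu$ dominating the singular spectral measures in $I$. At $\mu$-almost every $\lambda$, their densities form the covariance $\langle\psi_i\psi_j^T\rangle$ of a centered Gaussian field with $L\psi=\lambda\psi$. We have shown that

$$\langle X_{ij}(\psi_i-\psi_j)\,\psi_i^T\rangle\ \text{ is symmetric whenever } i\sim j.\tag{3}$$

Put $f_{ij}=n_{ij}\cdot(\psi_i-\psi_j)$, and call the edge *active* if $\langle f_{ij}^2\rangle>0$.

**Step 2: on an active edge, $(\psi_i,\psi_j)$ has covariance of rank one.** Write $n=n_{ij}$, $b=(\delta_i-\delta_j)\otimes n$ and $L'=L-(1-s)bb^T$. Let $L''$ be $L$ with the edge deleted. Let $Q'$ and $Q''$ be the $d\times d$ matrices of their resolvents between the vectors $(\delta_i-\delta_j)\otimes v$. Neither depends on $n$, and $Q'^{-1}=Q''^{-1}+s$. Let $\nu$ be the measure with Stieltjes transform $\operatorname{tr}(Q'+Q'')$.

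Let $\mu_b$ be the spectral measure of $b$ for $L$. By the rank-one formula, its singular part is carried by the points where $n^TQ'n\to-1/(1-s)$. Suppose this happens at a given $\lambda$ for a set of $n$ of positive measure. Then $Q'\to-I/(1-s)$, so $Q''\to-I$ and $\operatorname{Im}\operatorname{tr}(Q'+Q'')\to0$. Such $\lambda$ form a $\nu^{\rm sing}$-null set. By Fubini, $\mu_b^{\rm sing}\perp\nu$ almost surely.

Let $\mathcal H_1\subset\mathcal H_2$ be the cyclic subspaces generated by $b$ and by $(\delta_i-\delta_j)\otimes\mathbb R^d$. We have $L=L'$ on $\mathcal H_2\ominus\mathcal H_1$ and $L=L''$ on $\mathcal H_2^\perp$. For a vector supported at $i$ or $j$, the components in these two spaces thus have spectral measures absolutely continuous with respect to $\nu$. So at $\mu_b^{\rm sing}$-almost every point only $\mathcal H_1$ contributes, and it has multiplicity one.

**Step 3: active edges require $\lambda\in\{1,2\}$.** On an active edge write $\psi_i=\alpha_if_{ij}$ and $\psi_j=\alpha_jf_{ij}$, with $\alpha_i,\alpha_j\in\mathbb R^d$ and $n\cdot(\alpha_i-\alpha_j)=1$. By (3), both vectors are multiples of $X_{ij}(\alpha_i-\alpha_j)$. So $\alpha_i-\alpha_j$ is an eigenvector of $X_{ij}$ that is not orthogonal to $n$. Thus $\alpha_i-\alpha_j=n$, and both vectors are multiples of $n$.

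Say $\alpha_i\ne0$. Almost surely no two contact directions are parallel or orthogonal. Hence every other edge $il$ at $i$ is inactive. The vector $\langle X_{il}(\psi_i-\psi_l)f_{ij}\rangle$ is then orthogonal to $n_{il}$, and by (3) it is parallel to $n$, so it vanishes.

The eigenvalue equation at $i$ now gives $\lambda\alpha_i=n$. Likewise, either $\alpha_j=0$ or $\lambda\alpha_j=-n$. Therefore $\lambda\in\{1,2\}$.

**Step 4: conclusion.** Let $s\neq0$, and suppose that $ij$ is active at an atom $\lambda\in\{1,2\}$. Take an eigenfunction $\chi\in\ell^2$ with $\chi_i=\alpha_i\ne0$. Each difference $\chi_x-\chi_y$ is parallel or orthogonal to $n_{xy}$, so $X_{xy}$ acts on it as a nonzero scalar.

Summing $\chi_a\wedge(L\chi)_a=0$ over the vertices $a$ on one side of the edge $xy$ gives $\chi_x\wedge\chi_y=0$. If $\chi_x=\alpha_i$, it follows that $\chi_x-\chi_y$ is parallel to $n$, and so vanishes unless $xy=ij$. Thus $\chi$ is constant on a half-tree, which is impossible in $\ell^2$.

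In both cases of the proposition there are therefore no active edges. The singular subspace over $I$ is orthogonal to every $b$, so $L=s\Delta$ on it. Since $\Delta$ is absolutely continuous, the claim follows. ∎

### 3.2 A resonance forces $\ell^1$ decay

We first need a matrix version of the relative tightness used in [9].

**Lemma 2.** *Let $\lambda$ be regular. Then $Y_o(\lambda+i0)$ is almost surely zero or almost surely positive definite. For each $p\in(0,1)$ there are $M$, a sequence $\eta\to0$ and numbers $\xi(\eta)>0$ such that*

$$\mathbb P(\xi/M\le Y_o\le\xi)\ge1-p .$$

*Proof.* Consider real matrices $\hat Y_o,\hat Y_k\ge0$ with a common law, not almost surely zero. Assume that the pairs $(\hat Y_k,H_k(\lambda+i0))$ are i.i.d., isotropic and independent of the $n_k$. Assume also that $\hat Y_ov=0$, for real $v$, implies $\hat Y_kT_kv=0$. We claim that $\hat Y_o>0$ almost surely.

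Let $r_o,r_k$ be the ranks. The subspaces $\{v\in\mathbb R^d:\hat Y_kT_kv=0\}$ are independent and isotropic, hence in general position.

- If $s\ne0$, then $T_k$ is invertible, so $r_o\ge\min(d,r_1+r_2)\ge r_1$. Equality of the laws forces $r_o=r_1$. As $r_2>0$ with positive probability, $r_1=d$.
- If $s=0$, the range of $T_k$ is spanned by $H_k^{-1}n_k$. So $r_o\ge\min(d,\#\{k:r_k>0\})$. Then $\mathbb P(r_o=0)\le\mathbb P(r_o=0)^K$, so this probability is zero. Since $K\ge d$, we get $r_o=d$.

The claim, applied to $Y(\lambda+i0)$, proves the first assertion.

For the second, choose $\xi$ with $\mathbb P(\|Y_o\|>\xi)\le p/2\le\mathbb P(\|Y_o\|\ge\xi)$. Let $\hat Y$ be a subsequential limit in law of $\min(Y/\xi,1)$, taken jointly with the $H_k$ and $n_k$. Realize the convergence almost surely.

If $\hat Y_ov=0$, let $v_\eta$ be the projection of $v$ on the spectral subspace $Y_o<\xi$. Then $v_\eta\to v$ and $v_\eta^TY_ov_\eta/\xi\to0$. By (2), $\hat Y_kT_kv=0$. So $\hat Y_o>0$ almost surely, and any large $M$ works. ∎

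At a resonant $\lambda$ the matrices $H_x$ are therefore real, since otherwise $\operatorname{Im}A_\theta<0$.

A *marking* labels the vertices of $\mathbb T_o$ as good or bad, possibly using extra randomness. We require its joint law with the directions to be rotation invariant. We also require the marked subtrees $\mathbb T_k$ to be independent copies of the marked $\mathbb T_o$, independent of the $n_k$. For $\rho>1$ and $z=\lambda+i0$, put

$$\mathcal N_x(v)=\sum_y\rho^{-\operatorname{dist}(x,y)}|T_{yx}v| .$$

The sum runs over the *accessible* $y\in\mathbb T_x$, meaning those whose strict ancestors in $\mathbb T_x$ are all good. Thus $\mathcal N_x(v)\ge|v|$, and for good $x$

$$\mathcal N_x(v)=|v|+\rho^{-1}\sum_k\mathcal N_k(T_kv).\tag{4}$$

**Proposition 3.** *Let $\lambda$ be resonant, with resonance probability $p_0$. For each $p>0$ there is a marking with $\mathbb P(o\text{ is bad})\le p$ and the following property. With probability at least $p_0/2$, some real $v\ne0$ has $\mathcal N_o(v)<\infty$ for all $\rho>1$.*

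*Proof.* Work first at $\eta>0$. Call $x$ *tame* if $\xi/M\le Y_x\le\xi$ and $\|(H_x+X_x)^{-1}\|\le M$. Call it good if all its children are tame. Let $\Omega_\eta$ be the event that the resonance occurs and $o,o'$ are tame. By Lemma 2 we can arrange, along a sequence $\eta\to0$, that $\mathbb P(o\text{ is bad})\le p$ and $\mathbb P(\Omega_\eta)\ge p_0/2$. Constants $C$ below do not depend on $\eta$, $\theta$ or $m\ge1$.

Let $G=(L^\theta-z)^{-1}$. For $x\in S_m$, let $\phi_\theta(x)$ be the fraction of the squared Hilbert–Schmidt norm of $G(\cdot,x)$ that lies on $\mathbb T_{o'}$. Its mean does not depend on $\theta$. Seen from $x$, there are $ZK^m$ disjoint subtrees in the same position as $\mathbb T_{o'}$. By symmetry, an instance of mass transport [15],

$$\mathbb E\sum_{x\in S_m}\phi_\theta(x)\le1 .\tag{5}$$

Now assume that $\Omega_\eta$ holds and $x$ is accessible. Put $g=\|G(x,o')\|$. By (2), $\|T_{xa}\|\le\sqrt M$ for every $a$ on the path $[o,x]$. We have $G(x,y)=T_{xo}G(o,y)$ for $y\in\{o,o'\}$, and

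$$G(o,o)(H_o+X)-G(o,o')O^TX=I .$$

Hence $\|G(x,o)\|\le C(1+g)$. Imposing Dirichlet conditions successively along the path gives

$$G(\cdot,x)=\Psi_{o'}G(o',x)+\Psi_oG(o,x)+\sum_{a\in(o,x]}\Psi_a(H_a+X_a)^{-1}T_{xa}^T .$$

By (2), the total squared norm is at most $C(m+g)^2\xi/\eta$. The part on $\mathbb T_{o'}$ is at least $g^2\xi/(M\eta)$. Therefore

$$g\ge1\ \Longrightarrow\ \phi_\theta(x)\ge\frac1{Cm^2}.\tag{6}$$

Choose measurably an angle $\theta_*$ and a real unit vector $w=(v,v')$ with $A_{\theta_*}(\lambda+i0)w=0$. Here $v\ne0$, since otherwise $H_{o'}v'=0$. We have $|A_\theta(z)w|\le C(|\theta-\theta_*|+\epsilon_\eta)$, where $\epsilon_\eta\to0$ almost surely. Writing $w=A_\theta^{-1}(A_\theta w)$ gives

$$|T_{xo}v|\le C(1+g)\,(|\theta-\theta_*|+\epsilon_\eta).$$

So $g\ge1$ on a set of angles of measure at least $(|T_{xo}v|/C-\epsilon_\eta)_+$. Integrating (5) over $\theta$ and using (6), we obtain

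$$\mathbb E\Big[1_{\Omega_\eta}\sum_{x\in S_m\text{ accessible}}(|T_{xo}(z)v|-C\epsilon_\eta)_+\Big]\le Cm^2 .$$

Take a subsequential limit of the joint law of the directions, the marks and $1_{\Omega_\eta}$. The limit is again a marking. The law of the directions is fixed, so the convergence also holds against bounded measurable functions of them. By truncation and Fatou's lemma, the last bound holds at $\eta=0$ with $\epsilon_\eta=0$. Multiply it by $\rho^{-m}$ and sum over $m$. ∎

### 3.3 Removing the bad vertices

At each vertex consider a displacement $u$ and the force $F$ received from the parent. The equations of motion are

$$F_k=X_k(u-u_k),\qquad F=\sum_kF_k-\lambda u .\tag{7}$$

A *profile* at $(\lambda,s)$ is a family of random compact symmetric sets $B_x\subset\mathbb R^{2d}$, $x\in\mathbb T_o$, each containing $0$, with three properties.

1. The law of $B_o$ is rotation invariant, and $\mathbb P(B_o\ne\{0\})>0$.
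2. For each $m$, the $B_x$ with $x\in S_m$ are independent copies of $B_o$, independent of the directions on the edges between $o$ and $S_m$.
3. Every $(u,F)\in B_x$ satisfies (7) with some $(u_k,F_k)\in t_kB_k$, where $t_k\ge0$ and $\sum_kt_k\le1$.

**Proposition 4.** *Let $\lambda_j$ be resonant at stress $s_j$, and let $(\lambda_j,s_j)\to(\lambda,s)$, where $s\ne0$ or $Z\ge2d$. Then there is a profile at $(\lambda,s)$. The sequence may be constant.*

*Proof.* Apply Proposition 3 with $\rho_j=1+1/j$ and $p_j\le\min(1/j,\,p_{0,j}/4Z)$. Put

$$U_x=\max\{|v|:\mathcal N_x(v)\le1\}\in[0,1],\qquad \tau_j(r)=\mathbb P(U_o>r).$$

Then $Zp_j\le\tau_j(0)/2$. Let $V_k$ be the largest value of $U$ among $k$ and its children.

Suppose that $o$ and its children are good, and let $\psi_y=T_{yo}v$ with $\mathcal N_o(v)\le1$. The eigenvalue equation at $k$, together with (4), gives

$$|X_kv|\le C\Big(|\psi_k|+\sum_{l\text{ child of }k}|\psi_l|\Big)\le C'V_k .$$

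Sum this over all children except the one with the largest $V_k$. We get $U_o\le(C''/\sigma)V_{(2)}$, where $V_{(2)}$ is the second largest $V_k$ and

$$\sigma=\min_{k_0}\ \min_{|u|=1}\sum_{k\ne k_0}|X_ku| .$$

The variables $1/\sigma$ are tight in $j$. For $s\ne0$ this follows from $|X_ku|\ge\min(|s_j|,1)$. For $Z\ge2d$ it follows from $|X_ku|\ge|n_k\cdot u|$ and $K-1\ge d$. Since the $V_k$ are independent,

$$\tau_j(ar)\le Zp_j+\mathbb P(C''/\sigma>a)+Z^4\tau_j(r)^2 .\tag{8}$$

Taking $r=0$ and $a\to\infty$ gives $\tau_j(0)\ge1/(2Z^4)$. So we can choose $r_j>0$ with

$$\mathbb P(U_o>r_j)\le\frac1{4Z^4}\le\mathbb P(U_o\ge r_j).$$

By (8), the number $\ell=\lim_{a\to\infty}\limsup_j\tau_j(ar_j)$ satisfies $\ell\le Z^4\ell^2$. Also $\ell\le1/(4Z^4)$, so $\ell=0$.

Define $B_x^j=\{(v,H_xv):r_j\mathcal N_x(v)\le1\}$. Its radius in the first coordinate is $U_x/r_j$, which we have just shown to be tight. By (1) and (4), the radius in the second coordinate is tight too.

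Take a subsequential limit in law in the Hausdorff metric, jointly with the directions. Properties 1 and 2 pass to the limit, which is nontrivial by the choice of $r_j$. At good vertices, (1) and (4) give property 3 with $t_k=r_j\mathcal N_k(T_kv)$ and $\sum_k t_k\le\rho_j$. Since $p_j\to0$ and $\rho_j\to1$, property 3 holds in the limit. ∎

It remains to show that profiles do not exist in the ranges of the theorem.

## 4 Networks with applied stress

For $s\ne0$, divide the forces by $s$ and put $E=\lambda/s$. Equations (7) become

$$u=u_k+R_kF_k,\qquad F=\sum_kF_k-Eu,\qquad R_k=I-(1-s)n_kn_k^T .\tag{9}$$

These equations also make sense at $s=0$. Writing $\zeta=(u,F)$, they imply

$$\zeta=\sum_k\Lambda_k\zeta_k,\qquad \Lambda_k(u,F)=\Big(\frac{u+R_kF}K,\ F-E\,\frac{u+R_kF}K\Big).\tag{10}$$

Given a norm on $\mathbb R^{2d}$, let $\Gamma_m$ be the maximum of $\|\zeta_o\|$ over solutions of (9) down to generation $m$ with $\sum_{x\in S_m}\|\zeta_x\|\le1$. Let $\mathcal O$ be the set of pairs $(s,E)$ such that

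$$K^m\,\mathbb E\,\Gamma_m^q<1\quad\text{for some norm and some } m,q\ge1 .$$

As a function of $(s,E)$, $\Gamma_m$ is locally bounded and upper semicontinuous. Hence $\mathcal O$ is open. Letting $q\to\infty$, we see that $(s,E)\in\mathcal O$ whenever

$$\Gamma_m\le1\quad\text{and}\quad\mathbb P(\Gamma_m=1)<K^{-m}.\tag{11}$$

**Lemma 5.** *If $s\ne0$ and $(s,E)\in\mathcal O$, then $\lambda=sE$ is not resonant.*

*Proof.* Otherwise there is a profile. Let $a_x$ be the radius of $B_x$ in the given norm, with the forces rescaled.

For a solution of (9), let $\delta$ be the second largest $\|\zeta_y\|$ with $y\in S_2$. Every $k\in S_1$ has a child of size at most $\delta$, so $|u_k|\le C\delta$. Some $k$ has only such children, so $|u_o|\le C\delta$. Since $F_k=R_k^{-1}(u_o-u_k)$, we get $\|\zeta_o\|\le C\delta$.

Therefore $\mathbb P(a_o>Cr)\le K^4\,\mathbb P(a_o>r)^2$, and $a_o$ has finite moments of all orders. Properties 2 and 3 give $a_o\le\Gamma_m\max_{x\in S_m}a_x$, with independent factors. Hence

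$$\mathbb E a_o^q\le K^m\,\mathbb E\Gamma_m^q\ \mathbb Ea_o^q .$$

This forces $a_o=0$, contradicting property 1. ∎

### 4.1 Stretched networks

**Lemma 6.** *If $0\le s<1$ and $0<E<E_*$, then $(s,E)\in\mathcal O$.*

*Proof.* We use a common quadratic Lyapunov function, as in the circle criterion of control theory. Put $\kappa=E/(K-1)$ and

$$\|(u,F)\|^2=|F-\kappa u|^2+K\kappa^2|u|^2 .$$

With $w=R_kF$, a direct computation gives

$$\|\Lambda_k\zeta\|^2-\|\zeta\|^2=-2\kappa\,w\cdot F+\frac{\kappa^2Z}{K-1}\Big(|w|^2-\frac{|(K-1)u-w|^2}{K}\Big).$$

Since $0\le R_k\le I$, we have $w\cdot F\ge|w|^2$. The condition $E<E_*$ says that $\kappa Z<2(K-1)$. Hence $\|\Lambda_k\zeta\|\le\|\zeta\|$, with equality only if $u=w=0$.

In the case of equality, $F$ is a multiple of $n_k$ and $\Lambda_k\zeta=\zeta$. Consecutive directions are almost surely not parallel, so every product of two consecutive $\Lambda$'s has norm less than $1$. By (10), $\Gamma_2<1$ almost surely, and (11) holds. ∎

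Lemmas 5 and 6 and Proposition 1 prove part (a).

### 4.2 Compressed soft spheres

Under compression $R_k$ is indefinite, and the preceding estimate fails. We use instead the conservation of force at zero frequency.

**Lemma 7.** *For every $s<1$, $(s,0)\in\mathcal O$.*

*Proof.* Take $\|(u,F)\|=\max(|F|,\gamma|u|)$, with $\gamma>0$ and $\gamma\|R_k\|<K-1$. By (10), $|F|\le\sum_k\|\zeta_k\|$. Also $\gamma|u|<\sum_k\|\zeta_k\|$, unless all $\zeta_k$ vanish. So $\Gamma_m\le1$.

If $\Gamma_m=1$, the triangle inequality for the forces is an equality at every vertex. There is then a solution down to generation $m$ with

$$F_y=t_ye,\qquad t_y\ge0,\qquad t_o=1,\qquad \gamma|u_y|\le t_y ,$$

for some unit vector $e$. Call such a solution *aligned*. Note that $t_y=\sum_kt_k$. Let $\pi_m$ be the probability that an aligned solution exists down to generation $m$.

Almost surely, an aligned solution has $t>0$ at two or more vertices of $S_3$. Otherwise it is supported on a path $o,y_1,y_2,y_3$. Then $u=0$ at the first three vertices, so $R_{y_1}e=R_{y_2}e=0$, an event of probability zero. It follows that $\pi_{m+3}\le K^6\pi_m^2$.

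So if $\pi_m\to0$, the decay is doubly exponential and (11) holds for large $m$. By compactness, it suffices to exclude aligned solutions on the whole of $\mathbb T_o$.

*Such a solution has $\max_{S_m}t_y\to0$.* Otherwise $t_y$ decreases to a positive limit along some ray. The side branches of the ray then have $t\to0$. By (9), $u_y\to0$ and $R_ye\to0$ along the ray. This is impossible for $s\ne0$. For $s=0$ it makes consecutive directions asymptotically parallel. A union bound over paths excludes this, since a small enough angle has probability less than $1/K$.

*The force usually determines the displacement.* For two solutions of (9), the form $F\cdot u'-F'\cdot u$ at a vertex is the sum of its values at the children. For two aligned solutions it is thus bounded by $C\sum_{S_m}t_yt'_y$, which tends to zero. So the form vanishes on the span $W_x$ of the root values of all aligned solutions on $\mathbb T_x$.

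Let $W_x^0=\{u:(u,0)\in W_x\}$. If $t_x>0$, then $e\perp W_x^0$. Within one generation these subspaces are independent and isotropic. Hence at most $d-1$ vertices of each generation have both $t_x>0$ and $W_x^0\ne0$. If $W_x^0=0$, there is a matrix $G_x$, depending only on $\mathbb T_x$, such that $u=G_xF$ on $W_x$. Set $G_x=0$ otherwise.

*There are too many constraints on $e$.* All but at most $d-1$ of the vertices $x\in S_m$ with $t_x>0$ therefore satisfy

$$u_x=t_k(G_k+R_k)e\quad\text{for every child }k .$$

At such a vertex, either $(G_k+R_k)e=0$ for some child, or $(G_1+R_1)e\wedge(G_2+R_2)e=0$ for the first two children.

Condition on the subtrees rooted in $S_{m+1}$. As $n_k$ varies, $R_ke$ describes a sphere. So for each fixed $e$, the alternative above confines the directions $(n_k)$ below $x$ to an algebraic set of codimension at least one.

Different vertices $x$ involve different directions, and $e$ has only $d-1$ degrees of freedom. By counting dimensions, almost surely no $e$ satisfies the alternative at $d$ vertices of $S_m$. Thus at most $2(d-1)$ vertices of each generation have $t_x>0$. This contradicts $\sum_{S_m}t_x=1$ and $\max_{S_m}t_x\to0$. ∎

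Since $\mathcal O$ is open, for each $s<0$ it contains $(s,E)$ for all small $|E|$. By Lemmas 6 and 7, it also contains a neighborhood of the segment $\{0\}\times[0,E]$ for every $E\in(0,E_*)$. Lemma 5 and Proposition 1 now give part (b).

## 5 The isostatic point

The intervals found in Section 4 shrink as $s\to0$. For $Z\ge2d$, an $\ell^1$ version of Maxwell's count gives an interval that does not shrink. We use the inequality

$$(d-Z+m)_+\le\Big(m-\frac Z2\Big)_+\le\frac{m(m-1)}{2(Z-1)},\qquad m=0,\dots,Z.\tag{12}$$

It follows from $m(m-1)-(2m-Z)(Z-1)=(Z-m)(Z-1-m)\ge0$. If $m$ is binomial with parameters $(Z,q)$, the right side of (12) has mean $Zq^2/2$.

**Lemma 8.** *If $Z\ge2d$, there is no profile at $\lambda=s=0$.*

*Proof.* Here (7) reads $F_k=f_kn_k$, $f_k=n_k\cdot(u-u_k)$ and $F=\sum_k f_kn_k$. Let $n_0$ be an additional independent direction, and write $B_0=B_o$.

**The forces vanish.** Let $a_k$ be the largest $f$ such that $(u,fn_k)\in B_k$ for some $u$. By isotropy $a_k$ is independent of $n_k$, and $a_0,\dots,a_K$ have a common law. By property 3, $a_0n_0$ lies in the convex hull of the points $\pm a_kn_k$, $k\ge1$.

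Suppose that $\alpha=\operatorname{ess\,sup}a_0>0$. If $\alpha<\infty$, the bound $a_0\le\max_{k\ge1}a_k|n_0\cdot n_k|$ gives

$$\mathbb P(a_0>r)\le K\,\mathbb P(a_0>r)\,\mathbb P(|n_0\cdot n_1|>r/\alpha).$$

This is false as $r\uparrow\alpha$.

Suppose instead that $\alpha=\infty$. The event $a_0>r$ requires $a_k>r$ for some $k\ge1$. Projecting orthogonally to that $n_k$ gives

$$\mathbb P(a_0>r)\le K\,\mathbb P(a_0>r)\,\mathbb P\Big(\max_{l\ge2}a_l\ge r\sin\angle(n_0,n_1)\Big).$$

This is false as $r\to\infty$. So all forces vanish, and $n_k\cdot u=n_k\cdot u_k$.

**The displacements vanish.** Let $h_k=\max\{n_k\cdot u:(u,F)\in B_k\}$. By property 1, $q=\mathbb P(h_k>0)$ is positive. By property 3,

$$h_0\le\Phi_0:=\max\Big\{n_0\cdot u:\ |n_k\cdot u|\le t_kh_k\ \ (k\ge1),\ \ t_k\ge0,\ \sum_k t_k\le1\Big\}.$$

Now replace $h_0$ by an independent copy. Then $(h_k,n_k)$, $0\le k\le K$, are $Z$ i.i.d. pairs with independent components. Define $\Phi_k$ symmetrically, and call $k$ *dominant* if $\Phi_k>h_k>0$.

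As the support function of a polytope in a uniform direction, $\Phi_0$ has no atoms at positive values. So each index is dominant with probability at least $q^2/2$. The mean number of dominant indices is at least $Zq^2/2$.

Let $m$ be the number of positive $h_k$. For each dominant $k$, the maximizer $u^k$ is orthogonal to every $n_l$ with $h_l=0$, and

$$\frac{|n_k\cdot u^k|}{h_k}>\sum_{l\ne k,\ h_l>0}\frac{|n_l\cdot u^k|}{h_l}.$$

By diagonal dominance, the vectors $u^k$ are linearly independent. So at most $(d-Z+m)_+$ indices are dominant. Comparing means in (12), their number must equal $m(m-1)/(2(Z-1))$ almost surely.

This equality fails with positive probability. Let all $h_k$ be positive and nearly equal. Let $d-1$ directions be close to $e_2,\dots,e_d$ respectively, and let the remaining $Z-d+1\ge3$ be close to $e_1$. For each index $k$ in the last group, $n_k/h_k$ is a combination of the other $n_l/h_l$ with coefficients of modulus less than $1$. Such an index is not dominant. This leaves at most $d-1<Z/2$ dominant indices, although $m=Z$. ∎

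By Proposition 4 and Lemma 8, there is $\epsilon\in(0,1)$ such that no pair with $|\lambda|,|s|<\epsilon$ is resonant. Since $L\ge-2Z|s|$, Proposition 1 proves part (c) with $s_0=\epsilon/2Z$, provided that $\ker L=0$ at $s=0$.

We check this last point by a count like that of [16]. For each of the $Z$ neighbors $k$ of a vertex $i$, let $C_k\in(0,\infty]$ be the least squared norm of a zero mode on the branch at $k$ with $n_{ik}\cdot\psi_k=1$. Let $C'_k$ be the same quantity for the other side of the edge. These two variables are i.i.d. and independent of $n_{ik}$.

The least squared norm of a zero mode with $\psi_i=u$ is

$$u^TAu=|u|^2+\sum_{C_k<\infty}C_k(n_{ik}\cdot u)^2 ,$$

on the subspace $V$ orthogonal to the $n_{ik}$ with $C_k=\infty$. So the projection $P$ on $\ker L$ satisfies

$$\operatorname{tr}P(i,i)=\operatorname{tr}_VA^{-1}=\dim V-\sum_{C_k<\infty}\frac{C_k}{C_k+C'_k}.$$

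With $q=\mathbb P(C_k<\infty)$, the sum has mean $Zq^2/2$. By (12), $\dim V$ has mean at most $Zq^2/2$. Hence $P=0$, and the theorem is proved. ∎

## 6 Conclusion

On regular contact graphs, in every dimension $d\ge2$, the softest modes of the stressed model are extended. Under stretching this holds on an explicit range. Under compression, the negative spectrum always includes a band of collective instabilities. For $Z\ge2d$ the soft modes stay extended when the stress is removed. This confirms the extended modes expected at the isostatic point in [3, 4], and it excludes a localized band starting at zero for $Z>2d$.

The intervals in (b) and (c) are not explicit, and we obtain no rate in $N$. The modes may therefore look localized at the sizes reached in simulations. We prove nothing for unstressed networks with $Z<2d$, or for graphs with fluctuating degree.
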